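# A Uniform Hájek Projection for Kendall's Tau and Other Rank U-Statistics of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank U-statistics, such as Kendall's tau between a scalar and a curve, computed at every point of an arbitrary index set. The observations are i.i.d., the kernel is bounded and of fixed order, and the random function is pointwise separable with continuous marginals. We bound the uniform error of the Hájek projection by a local complexity of the copula process plus $\log n/n$. No entropy or Vapnik–Chervonenkis condition is placed on the pairwise comparisons. If the copula process has supremum-norm entropy of order $\delta^{-p}$ with $p>1$, the error is $O(n^{-1/p})$, and this order is attained. We show that all rank U-statistics satisfy the uniform central limit theorem if and only if the copula process does, and that Kendall's tau with one independent continuous response already decides the matter. The result covers curves whose empirical distribution function fails the uniform central limit theorem. We derive simultaneous confidence bands and conditions for using imputed curves or residuals. Under a monotonicity condition, we also obtain fast rates for maximum rank correlation over general classes of scores.

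## 1 INTRODUCTION

The large-sample theory of rank statistics rests on replacing the statistic by its projection onto sums of independent variables (Hoeffding, 1948; Hájek, 1968). With functional data there is one statistic for each point of the curve. Jadhav and Ma (2019) compute Kendall's tau between a scalar $Y$ and every value $X_t$ of a curve, and test for association through its $L^2$ norm. Several further tasks need the projection to be accurate uniformly in the index. Examples are locating the association, working with imputed or covariate-adjusted curves, and choosing the feature of the curve that is most concordant with $Y$.

Existing theory obtains uniformity from conditions on indicator functions. Nolan and Pollard (1987), Arcones and Giné (1993) and Sherman (1994) control the error through the entropy of the class of kernels. Clémençon et al. (2008) bound it by Rademacher chaoses of that class, and Fan et al. (2020) track a growing Vapnik–Chervonenkis (VC) dimension. The closest work is Clémençon et al. (2021), which linearizes two-sample rank statistics over VC classes of scores with smooth densities. Another route starts from the empirical distribution function; Kroll (2024) gives a general transfer theorem in fixed dimension. For curves, Kuelbs et al. (2013) give sufficient conditions for that function to converge, together with counterexamples.

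Both routes lose a square root. Moving a score by $\delta$ can reverse a fraction $\delta$ of the comparisons, and so move an indicator by $\sqrt\delta$ in $L^2$. Entropy of order $\delta^{-p}$ for the scores can thus become $\delta^{-2p}$ for the kernels.

In this article we show that rank U-statistics do not suffer this loss. For a separable random function with continuous marginals $F_t$, the error of the projection is controlled by the local oscillation of the ordinary sample mean of $F_t(X_t)$, together with a covering number of this process at one scale. This gives a necessary and sufficient condition for the uniform central limit theorem to hold for all rank U-statistics. We also find the worst-case order of the error under supremum-norm entropy $\delta^{-p}$, $p>1$.

The proof starts from the decomposition theorem for empirical processes of Bednorz and Martynek (2022) and Talagrand (2021), which builds on Bednorz and Latała (2014). We then reveal the order of the sample in stages, and freeze a comparison as soon as one of its members has too many undecided neighbours. Each stage changes a sparse matrix, and a covering argument shows that few comparisons are ever frozen. For the linear term we use a relative of the inequality of Diaconis and Graham (1977), and stopped chaining in the manner of Ossiander (1987).

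Section 2 states the main results. Section 3 gives examples, and Section 4 treats maximum rank correlation. The theorems are proved in the Appendix.

## 2 METHODOLOGY

### 2.1 Functional Data

Let $Z_1,\dots,Z_n$ be independent with law $P$, and let $P_n$ be their empirical measure. An observation $Z$ contains a random function $X_t=X_t(Z)$, $t\in I$, and may contain other variables, such as a response $Y$. The set $I$ is arbitrary. Norms $\|\cdot\|_p$ refer to $P$, and expectations are outer expectations where necessary.

**Assumption 2.1.** Each $X_t$ has a continuous distribution function $F_t$. There is a countable $I_0\subset I$ such that every $X_t$ is the pointwise limit of a sequence $X_{t_j}$ with $t_j\in I_0$.

The second part holds for continuous curves on an interval. We call $U_t=F_t(X_t)$ the *copula process*, and put $\rho(s,t)=\|U_s-U_t\|_2$. The Kendall curve is
$$\hat\tau(t)=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(Y_i-Y_j)\operatorname{sgn}\{X_t(Z_i)-X_t(Z_j)\},\qquad \tau(t)=E\hat\tau(t).$$

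More generally, fix $m\ge2$ and $q\ge1$. For $\mathbf t=(t_1,\dots,t_q)\in I^q$, a *rank kernel* is a symmetric function of the form
$$h_{\mathbf t}(z_1,\dots,z_m)=h\Big(z_1,\dots,z_m;\ \big[\operatorname{sgn}\{X_{t_l}(z_a)-X_{t_l}(z_b)\}\big]_{l\le q,\ a<b}\Big),$$
where $h$ is measurable, $|h|\le1$, and $h$ does not depend on $\mathbf t$. Up to scaling, this includes the U-statistics of Kendall, Wilcoxon and Spearman, and the sign covariance of Bergsma and Dassios (2014). Kendall's tau between two curves has $q=2$, with $I$ the disjoint union of their domains.

For $n\ge m$, let $\hat\theta(\mathbf t)$ be the U-statistic with kernel $h_{\mathbf t}$. Put $\theta=E\hat\theta$ and $g_{\mathbf t}(z)=Eh_{\mathbf t}(z,Z_2,\dots,Z_m)$. The projection $L_n$ and its error $R_n$ are defined by
$$\hat\theta(\mathbf t)-\theta(\mathbf t)=L_n(\mathbf t)+R_n(\mathbf t),\qquad L_n(\mathbf t)=m(P_n-P)g_{\mathbf t}.$$
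We write $\rho(\mathbf s,\mathbf t)=\sum_l\rho(s_l,t_l)$. The letter $C$ denotes constants that depend only on $m$ and $q$.

**Assumption 2.2.** Each $X_t$ has finite variance and a density bounded by 1.

This assumption only fixes a scale. In every result that uses it, the assumption and the complexities may refer to $U_t$ in place of $X_t$, and it then holds automatically. They may also refer to $MX_t$ when the densities are bounded by $M$.

Let $d(s,t)$ be the standard deviation of $X_s-X_t$. Let $\mathcal N(r)$ be the least number of sets of $d$-diameter at most $r$ that cover $I$, and put $H(r)=1+\log\mathcal N(r)$. Define
$$\omega_n(r)=E\sup_{d(s,t)\le r}|(P_n-P)(X_s-X_t)|,\qquad \eta_n(r)=\omega_n(r)+\frac{H(r)+\log n}{n}.$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the following hold for every rank kernel, every $n\ge m$ and every $r>0$ with $\eta_n(r)<\infty$.*

*(a) $E\sup_{\mathbf t}|R_n(\mathbf t)|\le C\eta_n(r)$.*

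*(b) There are nonnegative random variables $\Xi_1,\Xi_2$, with $E\Xi_1\le C\eta_n(r)$ and $E\Xi_2^2\le CH(r)/n$, such that almost surely*
$$|L_n(\mathbf s)-L_n(\mathbf t)|\le\Xi_1+\Xi_2\,\rho(\mathbf s,\mathbf t)\qquad\text{for all }\mathbf s,\mathbf t\in I^q.$$

The quantity $\eta_n=\inf_r\eta_n(r)$ is a local complexity of the kind that gives the *squared* error of least squares. For example, supremum-norm entropy of order $\delta^{-p}$ with $0<p<2$ gives $\eta_n=O(n^{-2/(2+p)})$. For $p>1$, the same method gives the exact worst-case order of $R_n$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $p>1$ and $A\ge1$. Suppose that for each $\delta\in(0,1]$ the class $\{X_t\}$ is covered by at most $\exp(A\delta^{-p})$ sets of supremum-norm diameter at most $\delta$. Then*
$$E\sup_{\mathbf t}|R_n(\mathbf t)|\le C(m,q,A,p)\,n^{-1/p}.$$
*For each $p>1$ there is such a class, for some $A$, with uniform marginals, for which the Kendall curve with an independent uniform response has $E\sup_t|R_n(t)|\ge n^{-1/p}/16$ for all $n\ge2$.*

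Recall that a class is *Donsker* if $\sqrt n(P_n-P)$, indexed by that class, converges weakly in the supremum norm to a tight limit.

**Theorem 2.3.** *Under Assumption 2.1, the following are equivalent.*

*(i) The class $\{U_t:t\in I\}$ is Donsker.*

*(ii) For every rank kernel, and whatever other variables $Z$ contains, $\sqrt n\,E\sup|R_n|\to0$ and $\sqrt n(\hat\theta-\theta)$ converges weakly in $\ell^\infty(I^q)$. The limit is a tight centered Gaussian process with covariance $m^2\operatorname{cov}(g_{\mathbf s},g_{\mathbf t})$ and uniformly $\rho$-continuous paths.*

*(iii) For one continuously distributed $Y$ independent of $X$, the process $\sqrt n\,\hat\tau$ converges weakly in $\ell^\infty(I)$ to a tight limit.*

*These conditions hold, in particular, if $\{X_t\}$ is Donsker and the $X_t$ have uniformly bounded densities.*

The same condition suffices to locate the association. Let $Y$ be any response, let $h_t$ be Kendall's kernel, and put $\hat g_i(t)=(n-1)^{-1}\sum_{j\ne i}h_t(Z_i,Z_j)$. Let $\zeta_i$ be independent random signs, and let $c_n$ be the $(1-\alpha)$ quantile, given the data, of
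$$\sup_t\Big|\frac2{\sqrt n}\sum_i\zeta_i\{\hat g_i(t)-\hat\tau(t)\}\Big|.$$

**Theorem 2.4.** *Under Assumption 2.1 and condition (i), if $\operatorname{var}g_t>0$ for some $t$ and $0<\alpha<1$, then*
$$\Pr\{|\hat\tau(t)-\tau(t)|\le c_n/\sqrt n\ \text{ for all }t\in I\}\to1-\alpha.$$

**Remark 2.1.** With limiting probability at least $1-\alpha$, every point at which the band excludes zero has $\tau(t)\ne0$. The resulting test needs only the pointwise null hypothesis of Jadhav and Ma (2019). It does not need $Y$ to be independent of the whole curve.

### 2.2 Sparsely Observed Functional Data and Covariates

For sparse data, Jadhav and Ma (2019) impute each curve by the method of Yao et al. (2005), with a rule estimated from the same sample. To preserve the null distribution, the effect of this estimation must be $o_P(n^{-1/2})$. The same issue arises with covariates, which they leave open. In both cases we make the estimated quantity part of the index.

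**Theorem 2.5.** *(a) Let $O$ denote the observation times and measurements of one subject, and let $X_{t,\psi}(O)$ be the value imputed by a rule $\psi\in\Psi$. Suppose that this family, indexed by $I\times\Psi$, satisfies Assumption 2.1 and condition (i). Let $\psi_0\in\Psi$, and let the estimate $\hat\psi\in\Psi$ satisfy $\sup_t\rho\{(t,\hat\psi),(t,\psi_0)\}=o_P(1)$. If $Y$ is independent of $O$, then*
$$\sup_t|\hat\tau(t,\hat\psi)-\hat\tau(t,\psi_0)|=o_P(n^{-1/2}).$$

*(b) Let $X_t=\mu_t(S)+\varepsilon_t$ and $Y=\mu(S)+\varepsilon$, where the covariate $S\in[0,1]^\nu$ is independent of all the errors. Suppose that $\{\varepsilon\}\cup\{\varepsilon_t\}$ satisfies Assumption 2.1, is Donsker, and has densities bounded by $M$. Suppose that the estimation errors $\hat\mu_t-\mu_t$ and $\hat\mu-\mu$ lie in a fixed Hölder ball of order greater than $\nu/2$, and that their $L^2(P)$ norms are $o_P(n^{-1/4})$ uniformly in $t$. If $\varepsilon$ is independent of $\varepsilon_t$ for each $t$, then the Kendall curves of the residuals and of the errors differ by $o_P(n^{-1/2})$ uniformly in $t$.*

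Neither part uses sample splitting.

## 3 EXAMPLES

*Case 1: Gaussian copulas.* Let $X$ be a centered Gaussian process with unit variances that satisfies Assumption 2.1. The conditions of Theorem 2.3 hold exactly when $X$ has a version with bounded, uniformly $d$-continuous paths.

Indeed, such an $X$ is Donsker, because $\sqrt nP_nX$ has the law of $X$. Conversely, projecting $U_t$ on the first Gaussian chaos gives $\rho^2\ge d^2/(4\pi)$. Boundedness and continuity therefore pass from the limit in (i) to $X$ by Gaussian comparison (Kuelbs et al., 2013, Proposition 1).

For Brownian curves with an independent continuous response, the uniform central limit theorem for the Kendall curve thus holds on $[a,1]$ for every $a>0$ and fails on $(0,1]$.

*Case 2: The indicators fail.* Let $X$ be stationary Gaussian on $[0,1]$, with $d^2(s,t)\asymp(\log 1/|s-t|)^{-a}$ near the diagonal and $1<a\le2$. Its entropy is of order $\delta^{-2/a}$. By Dudley's criterion it has continuous paths, so (ii) holds.

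However, the indicators $1\{X_t\le0\}$ and Kendall's kernels have $L^2$ distances of order $\sqrt d$. Their entropy is of order $\delta^{-4/a}$, so by Sudakov's minoration neither class is Donsker. The empirical distribution function then fails the uniform central limit theorem. So does the average of Kendall's kernel over disjoint pairs, while its average over all pairs satisfies it.

*Case 3: Nonmonotone association.* Suppose that a continuous $Y$ is independent of each $X_t$. The kernel of Bergsma and Dassios (2014) is then degenerate, with $\theta=0$ and $L_n=0$. Theorem 2.1 bounds the expected supremum of the statistic itself by $C\eta_n$.

## 4 APPLICATION

Let the $X_t$ now be candidate scores computed from a predictor $S$, such as the projections of a curve. The maximum rank correlation estimator of Han (1987) is any maximizer $\hat t$ of $\hat\tau$. Let $X_*$ be a continuously distributed function of $S$, not necessarily in the class, with uniform transform $U_*$ and Kendall's tau $\tau_*$. Primes denote independent copies.

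**Assumption 4.1.** For some $\gamma\in(0,1]$, almost surely,
$$E\{\operatorname{sgn}(Y-Y')\mid S,S'\}\operatorname{sgn}(U_*-U_*')\ge\gamma|U_*-U_*'|.$$

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 4.1,*
$$2\gamma\,E\|U_{\hat t}-U_*\|_2^2\le E\{\tau_*-\tau(\hat t)\}\le3\inf_t\{\tau_*-\tau(t)\}+C\eta_n/\gamma.$$
*Assumption 4.1 holds whenever $Y=\psi(X_*+\varepsilon)$, where $\psi$ is strictly increasing, $X_*$ has a bounded density, and $\varepsilon$ is independent of $S$ with an arbitrary law.*

For example, let $S$ be a curve in $L^2[0,1]$ with covariance eigenvalues $\lambda_k=O(k^{-a})$, $a>1$. Let $X_\beta=\langle\beta,S\rangle$, where $\beta$ ranges over a subset of the unit ball on which these scores have uniformly bounded densities. The Cauchy–Schwarz inequality, as in Mendelson (2002), gives
$$\omega_n(r)\lesssim\Big\{\frac1n\sum_k\min(\lambda_k,r^2)\Big\}^{1/2}\lesssim\frac{r^{1-1/a}}{\sqrt n}.$$
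The entropy of ellipsoids gives $H(r)\lesssim r^{-2/a}$ for $r\le1$. If Assumption 4.1 holds with $X_*$ in the class, then
$$E\|U_{\hat\beta}-U_*\|_2^2=O(n^{-a/(a+1)}).$$
This equals the minimax rate for prediction in the functional linear model with this eigenvalue decay (Cai and Yuan, 2012). Here it holds on the rank scale, with an unknown link, two moments for the curve, and no moments for the response.

## 5 Conclusion

For separable random functions with continuous marginals, the uniform behaviour of rank U-statistics is governed by the sample mean of the copula process. Its local complexity bounds the error of the Hájek projection, and its central limit theorem is equivalent to that of the whole family.

Some restrictions remain. The kernels are bounded and of fixed order, so normal scores are not covered. The response may have ties, but the marginals of the curve must be continuous. Our bound contains the term $\log n/n$, whereas earlier results give an error of order $1/n$ for a fixed VC class of kernels. We do not know whether the logarithm can be removed in general.

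## Appendix

We use three published results.

**(T) Decomposition** (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3). Let $\mathcal F\subset L^2(P)$ be a countable class of centered functions, and let $\omega=E\sup_{\mathcal F}|P_nf|$. One can write each $f$ as $v_f+w_f$ so that
$$E\sup_fP_n|w_f|\le C\omega,\qquad\gamma_1(\{v_f\},\|\cdot\|_\infty)\le Cn\omega,\qquad\gamma_2(\{v_f\},\|\cdot\|_2)\le C\sqrt n\,\omega.$$
Here $\gamma_\alpha$ is the infimum of $\sup_v\sum_{k\ge0}2^{k/\alpha}\operatorname{diam}B_k(v)$ over nested partitions with one cell at level 0 and at most $2^{2^k}$ cells at level $k$. The set $B_k(v)$ is the cell containing $v$.

**(D) Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). Consider the U-statistics of a countable class of bounded symmetric kernels of order $c$. Taking the $c$ arguments from $c$ independent copies of the sample changes their expected absolute supremum by at most a factor depending on $c$, in either direction.

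**(HW) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For independent vectors $\zeta,\zeta'$ of independent random signs, with probability at least $1-2e^{-x}$,
$$|\zeta^{\top}A\zeta'|\le C(\sqrt x\|A\|_{\rm HS}+x\|A\|_{\rm op}).$$

A *scheme* consists of decompositions $X_t=V_t+W_t$ for $t\in I_0$, an integer $k_0\ge0$, and nested partitions $\mathcal A_k$, $k\ge k_0$, of $I_0$ with $|\mathcal A_k|\le\exp(3\cdot2^k)$. Let $A_k(t)$ be the cell containing $t$, and let $\delta_k(t)$ be the supremum-norm diameter of $\{V_s:s\in A_k(t)\}$. As $I_0$ is countable, we may discard a null set and treat essential suprema as suprema. The *cost* of the scheme, assumed finite, is
$$\kappa=\frac1n\Big\{\log n+2^{k_0}+\sup_t\sum_{k\ge k_0}2^k\delta_k(t)\Big\}+E\sup_tP_n|W_t|.$$
Put $V_t^k=V_s$, where $s$ is a fixed representative of $A_k(t)$. Let $K$ be the least $k\ge k_0$ with $2^k\ge n$. Then $\delta_K(t)\le\kappa$ and $P|W_t|\le\kappa$.

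Let $\Phi$ be the set of integrable 1-Lipschitz functions $\phi:\mathbb R\to[0,1]$. The first two propositions show that the sample is not too crowded at any index.

**Proposition A.1.** *Under Assumptions 2.1 and 2.2, for every scheme there is a random variable $\Omega\ge\kappa+\sup_tP_n|W_t|$ with $E\Omega\le C\kappa$ such that, for all $\phi\in\Phi$,*
$$P_n\phi(V_t)\le16\int\phi+\Omega\quad(t\in I_0),\qquad P_n\phi(X_t)\le16\int\phi+\Omega\quad(t\in I).$$

**Proof.** For $j\ge0$, cut the line at the quantiles of $V_t^k$ of orders $i2^{-j}$, $0<i<2^j$. This gives fewer than $2^{j+1}$ pieces. Each is a point, or an open interval of probability at most $2^{-j}$. Let $\mathcal E_{jk}$ be the family of events $\{V_t^k\in J\}$, where $t\in I_0$ and $J$ is a union of pieces. Then $\log|\mathcal E_{jk}|\le3\cdot2^k+2\cdot2^j$.

Every event $B$ satisfies $E\exp(nP_nB-2nPB)\le1$. Hence
$$\Xi=\sup_{j,k}\max_{B\in\mathcal E_{jk}}(nP_nB-2nPB-4\cdot2^k-3\cdot2^j)^+$$
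has $Ee^{\Xi}\le1+\sum_{j,k}e^{-2^j-2^k}\le2$, and so $E\Xi\le1$.

Fix $t\in I_0$, $\phi\in\Phi$ and $y\in(0,1)$. Choose $j$ with $y/8<2^{-j}\le y/4$, and let $k=k(y)$ be the least $k\ge k_0$ with $\delta_k(t)\le y/4$. Let $G$ be the union of the dyadic intervals of length $2^{-j}$ that meet $\{\phi>3y/4\}$. Then $G\subset\{\phi>y/2\}$ and
$$\{\phi(V_t)>y\}\subset\{V_t^k\in G\}\subset\{\phi(V_t)>y/4\}.$$
Enlarge $G$ to the union $J$ of the pieces that meet it. At most two pieces meet a given dyadic interval without lying inside it. Thus $P(V_t^k\in J)\le P(V_t^k\in G)+2|G|$, where $|\cdot|$ is Lebesgue measure. It follows that
$$P_n\{\phi(V_t)>y\}\le2P\{\phi(V_t)>y/4\}+4|\{\phi>y/2\}|+\frac{\Xi+4\cdot2^{k(y)}+24/y}{n}.$$

If $k(y)=k>k_0$, then $y<4\delta_{k-1}(t)$. Hence $\int_0^12^{k(y)}dy\le2^{k_0}+8\sum_k2^k\delta_k(t)$. Integrate the display over $(1/n,1)$, and bound the integral over $(0,1/n)$ by $1/n$. This gives
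$$P_n\phi(V_t)\le8P\phi(V_t)+8\int\phi+C\kappa+\Xi/n.$$
The density bound gives $P\phi(V_t)\le\int\phi+\kappa$. Also $P_n\phi(X_t)\le P_n\phi(V_t)+P_n|W_t|$. So $\Omega=C\kappa+\Xi/n+\sup_tP_n|W_t|$ works on $I_0$. The inequality for $X_t$ passes to pointwise limits. ∎

**Proposition A.2.** *Let $v_1,\dots,v_N$ be real numbers whose empirical measure $Q$ satisfies $Q\phi\le16\int\phi+\Omega$ for all $\phi\in\Phi$. Put $\Lambda=512$, and let $a_i$ be the largest $a$ with $Q[v_i-a,v_i+a]\ge\Lambda a$. Call $(i,j)$ crowded if $|v_i-v_j|\le a_i$.*

*Then at most $\Lambda N^2\Omega$ pairs are crowded. For each $i$ and $a\ge0$, at most $\Lambda Na$ uncrowded pairs $(i,j)$ have $|v_i-v_j|\le a$.*

**Proof.** The largest $a$ exists because the mass is bounded and nondecreasing in $a$. The last assertion is vacuous for $a\le a_i$, and follows from maximality for $a>a_i$. Maximality also shows that $B_i=[v_i-a_i,v_i+a_i]$ has mass exactly $\Lambda a_i$.

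Put $\phi(x)=\max_i(2a_i-|x-v_i|)^+$, which belongs to $\Phi$. Select disjoint intervals $B_j$, $j\in J$, greedily in order of decreasing length. Each $B_i$ meets a selected $B_j$ with $a_j\ge a_i$, and then
$$(2a_i-|x-v_i|)^+\le2a_j1\{|x-v_j|\le4a_j\}.$$
Hence $\int\phi\le16\sum_Ja_j^2$. Since $\phi\ge a_j$ on $B_j$, we have $Q\phi\ge\Lambda\sum_Ja_j^2\ge32\int\phi$. The hypothesis now gives $Q\phi\le2\Omega$.

As $\phi(v_i)\ge2a_i$, we obtain $\sum_ia_i\le N\Omega$. The number of crowded pairs is $\Lambda N\sum_ia_i$. ∎

**Proposition A.3.** *Under Assumptions 2.1 and 2.2, $E\sup_{\mathbf t\in I^q}|R_n(\mathbf t)|\le C\kappa$ for every scheme. This remains true if tied pairs in the sample are given arbitrary signs.*

The last sentence justifies replacing $X_t$ by $U_t$. Their signs differ only on pairs tied in $U_t$, so $\theta$ and $g$ are unchanged. Moreover, $U$ inherits Assumption 2.1, because $X_{t_j}\to X_t$ implies $F_{t_j}\to F_t$ uniformly.

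**Proof.** In the first three steps, all indices belong to $I_0$.

*Step 1: Reduction to a bilinear form.* Take $m$ independent samples $(Z_i^a)_{i\le n}$, $a\le m$, with empirical measures $P_n^a$. By Hoeffding's decomposition, $R_n$ is a linear combination of degenerate U-statistics of orders $c=2,\dots,m$. Apply (D), and restore the terms with repeated indices at a cost of $C/n$. The term of order $c$ becomes
$$(P_n^1-P)\times\dots\times(P_n^c-P)\times P^{m-c}\,h_{\mathbf t}.$$
Expand all factors after the second. In those positions, replace each $P$ by $P_n^a$ using Jensen's inequality. Then symmetrize the first two factors. We obtain
$$E\sup|R_n|\le CE\sup_{\mathbf t}|B(h_{\mathbf t})|+\frac Cn,\qquad B(h)=n^{-m}\sum_{i_1,\dots,i_m}\zeta_{i_1}\zeta'_{i_2}h(Z^1_{i_1},\dots,Z^m_{i_m}).$$
Condition on the pooled sample $z_1,\dots,z_N$, where $N=mn$. It satisfies the inequalities of Proposition A.1 with $\bar\Omega$, the average of the $m$ copies of $\Omega$.

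*Step 2: Revealing the order.* Fix $t$, and write $v_i=V_t(z_i)$, $v_i^k=V_t^k(z_i)$, $w_i=W_t(z_i)$ and $\delta_k=\delta_k(t)$. At stage $k\ge k_0$ we use the following terms.

- A pair $\{i,j\}$ is *open* if $|v_i^k-v_j^k|\le2\delta_k$.
- A point is *heavy* if it belongs to more than $4\Lambda N\delta_k$ open pairs.
- An open pair with a heavy member becomes *frozen*, and stays frozen at all later stages.

Put $\sigma^{k_0}_{ij}=\operatorname{sgn}(v_i^{k_0}-v_j^{k_0})$. If the pair is frozen by stage $k$, put $\sigma_{ij}^{k+1}=\sigma_{ij}^k$. Otherwise put $\sigma_{ij}^{k+1}=\operatorname{sgn}(v_i^{k+1}-v_j^{k+1})$. These matrices have two properties.

(P1) *The objects $\sigma^k$, $\sigma^{k+1}$ and $\delta_k$ depend on $t$ only through $A_{k+1}(t)$. Each row of $\sigma^{k+1}-\sigma^k$ has at most $4\Lambda N\delta_k$ nonzero entries.*

The first claim holds because the partitions are nested. Since $|v_i^{k+1}-v_i^k|\le\delta_k$, only an open, unfrozen pair can change sign. A heavy point belongs to no such pair, and any other point belongs to at most $4\Lambda N\delta_k$.

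(P2) *At most $CN^2\bar\Omega$ entries of $\sigma^K$ differ from $\operatorname{sgn}\{X_t(z_i)-X_t(z_j)\}$.*

To see this, apply Proposition A.2 to $(v_i)$. A pair open at stage $k$ has $|v_i-v_j|\le4\delta_k$. If $i$ is heavy at that stage, then $a_i\ge4\delta_k$, so all its open pairs are crowded. Hence at most $\Lambda N^2\bar\Omega$ pairs are ever frozen.

Next consider an unfrozen pair with the wrong sign, labelled so that $|w_i|\ge|w_j|$. One of $v_i^K-v_j^K$ and $(v_i+w_i)-(v_j+w_j)$ differs in sign from $v_i-v_j$. Therefore $|v_i-v_j|\le2\delta_K+2|w_i|$. By Proposition A.2, the number of such pairs is at most
$$\Lambda N^2\bar\Omega+\Lambda N\sum_i(2\delta_K+2|w_i|)\le CN^2\bar\Omega.$$

*Step 3: Chaining.* Let $h_{\mathbf t}^k$ be the kernel on the pooled sample evaluated with the matrices $\sigma^k$ of $t_1,\dots,t_q$ in place of the true signs. By (P2), $|B(h_{\mathbf t}-h_{\mathbf t}^K)|\le C\bar\Omega$.

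For $k_0\le k<K$, write $B(h_{\mathbf t}^{k+1}-h_{\mathbf t}^k)=\zeta^\top A\zeta'$, and put $\delta=\sum_l\delta_k(t_l)$. Fix either $i_1$ or $i_2$. By (P1), a fraction at most $C\delta$ of the choices of the other indices gives a tuple containing a changed pair. Thus every row and column of $A$ has absolute sum at most $C\delta/n$. Every entry is at most $2/n^2$ in absolute value. Consequently
$$\|A\|_{\rm op}\le C\delta/n,\qquad\|A\|_{\rm HS}\le C\sqrt\delta/n.$$
By (HW), $|\zeta^\top A\zeta'|\le C(1+\delta x)/n$ with probability at least $1-2e^{-x}$.

There are at most $\exp(6q2^k)$ possibilities for $(A,\delta)$. Take $x=(6q+u)2^k$ with $u\ge1$, and apply a union bound over these possibilities and over $k$. With probability at least $1-4e^{-u}$, for all $\mathbf t$,
$$|B(h_{\mathbf t}^K-h_{\mathbf t}^{k_0})|\le\frac Cn\Big\{K-k_0+u\sum_{k,l}2^k\delta_k(t_l)\Big\}\le Cu\kappa.$$

The terms $B(h_{\mathbf t}^{k_0})$ involve at most $\exp(3q2^{k_0})$ matrices, each with Hilbert–Schmidt norm at most $1/n$. By (HW), their expected absolute maximum is at most $C2^{k_0}/n$. Integrating over $u$ and over the sample gives $E\sup|B(h_{\mathbf t})|\le C\kappa$.

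*Step 4: All indices and ties.* Approximate $\mathbf t\in I^q$ by $\mathbf t_j\in I_0^q$ as in Assumption 2.1. Since the marginals are continuous, dominated convergence gives $g_{\mathbf t_j}\to g_{\mathbf t}$ pointwise and $\theta(\mathbf t_j)\to\theta(\mathbf t)$. The sample signs converge, except possibly on pairs tied at $\mathbf t$.

Tied pairs are crowded for the numbers $X_{t_l}(Z_i)$. By Propositions A.1 and A.2, there are at most $q\Lambda n^2\Omega$ of them. Whatever signs they receive, $\sup_{I^q}|R_n|\le\sup_{I_0^q}|R_n|+C\Omega$. ∎

The last proposition controls the linear term.

**Proposition A.4.** *Let $X$ have a density bounded by 1, let $\Delta\ge0$ be integrable, and put*
$$D_\Delta(z)=\Pr\{|X(z)-X(Z)|\le\Delta(z)+\Delta(Z)\}.$$
*There is $\phi\in\Phi$ with $D_\Delta\le4\Delta+8\phi(X)$ and $\int\phi\le2P\Delta$. Moreover, $\|D_\Delta\|_p\le16\|\Delta\|_p$ for $p=1,2,\infty$.*

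**Proof.** The case $p=\infty$ follows directly from the density bound. Put $c(x)=P(|X-x|\le2\Delta)$. Splitting according to the larger of $\Delta(z)$ and $\Delta(Z)$ gives $D_\Delta\le4\Delta+c(X)$. The function $\phi(y)=\sup_x\{c(x)/8-|x-y|\}^+$ is 1-Lipschitz, and $c\le8\phi$.

The event $\{c(x)/4<|X-x|\le2\Delta\}$ has probability at least $c(x)/2$, and on it $\Delta>c(x)/8$. If $|x-y|<c(x)/8$, then on this event also $|X-y|\le3\Delta$. Hence, for $p=1,2$,
$$4\phi(y)^p\le P\big[\Delta^{p-1}1\{|X-y|\le3\Delta\}\big].$$
Integration over $y$ gives $P\phi(X)^p\le\int\phi^p\le\frac32P\Delta^p$, which proves the remaining claims. ∎

We record a consequence. Let $\tilde g$ be obtained from $g_{\mathbf t}$ by replacing each $X_{t_l}$ with a function that differs from it pointwise by at most $\Delta_l$. A sign can change only on the event in the definition of $D_{\Delta_l}$, formed with $X=X_{t_l}$. Therefore
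$$|g_{\mathbf t}-\tilde g|\le C\sum_l(D_{\Delta_l}+PD_{\Delta_l}).\tag{A.1}$$
Apply this with $U$ in place of $X$. Apply the same reasoning to $U_t(z)=\Pr\{X_t(Z)\le X_t(z)\}$, after centering the $X_t$. This gives
$$\|g_{\mathbf s}-g_{\mathbf t}\|_2\le C\rho(\mathbf s,\mathbf t),\qquad\text{and, under Assumption 2.2,}\quad\rho\le16d.\tag{A.2}$$

**Proof of Theorem 2.1.** Write $\omega,H,\eta$ for the values at $r$. Since $H<\infty$, the variances are bounded, and so means converge along pointwise convergent sequences. We may therefore center the $X_t$.

Partition $I_0$ into at most $e^H$ sets of $d$-diameter at most $r$. Let $\pi(t)$ be a representative of the set containing $t$. Apply (T) to write $X_t-X_{\pi(t)}=v_t+W_t$, and put $V_t=X_{\pi(t)}+v_t$.

Let $k_0$ be the least integer with $2^{k_0}\ge H$. For $k\ge k_0$, let $\mathcal A_k$ be generated by $\pi$ and by the level $k$ partitions for $\gamma_1$ and $\gamma_2$. It has at most $e^H2^{2^{k+1}}\le\exp(3\cdot2^k)$ cells. This scheme has $\kappa\le C\eta$, so Proposition A.3 proves (a).

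For (b), put $p_k=2^k/n$, and let $d_k(t)$ be the $L^2$ diameter of $\{V_s:s\in A_k(t)\}$. By (T),
$$\sup_t\sum_{k\ge k_0}\{p_k\delta_k(t)+\sqrt{p_k}\,d_k(t)\}\le C\eta.\tag{A.3}$$
For $\mathbf t\in I_0^q$, let $g_{\mathbf t}^k$ be $g_{\mathbf t}$ computed with $V_{t_l}^k$ in place of $X_{t_l}$. We suppress $\mathbf t$ where possible. Since $D_{\Delta+\Delta'}\le D_{2\Delta}+D_{2\Delta'}$, inequality (A.1) gives
$$|g-g^k|\le a+b^k.$$
Here $a$ and $b^k$ are the right side of (A.1) with $\Delta_l=2|W_{t_l}|$ and with $\Delta_l=2|V_{t_l}-V_{t_l}^k|$, respectively. Propositions A.4 and A.1 give
$$Pa\le C\kappa,\qquad P_na\le C\Omega,\qquad\|b^k\|_\infty\le\bar\delta_k:=C\sum_l\delta_k(t_l),\qquad\|b^k\|_2\le\bar d_k:=C\sum_ld_k(t_l).$$

For $k_0\le k<K$, define the stopped increments
$$f^k=(g^{k+1}-g^k)\prod_{j=k_0}^k1\{|g^{j+1}-g^j|\le4\bar\delta_j\}.$$
If the first indicator to vanish has index $j$, then $g^{k_0}+\sum_kf^k=g^j$. In that case $4\bar\delta_j<2a+2\bar\delta_j$, so $|g-g^j|\le2a$. If none vanishes, the sum equals $g^K$. In both cases
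$$\Big|g-g^{k_0}-\sum_kf^k\Big|\le2a+\bar\delta_K.\tag{A.4}$$
We also have $|f^k|\le4\bar\delta_k$ and $|f^k|\le4(a\wedge\bar\delta_k)+b^k+b^{k+1}$.

Let $a^*$ be the decreasing rearrangement of $a$, extended by zero beyond 1. Splitting its domain at the points $p_j$ gives
$$\|a\wedge\bar\delta_k\|_2\le\sqrt{p_k}\,\bar\delta_k+\sum_{j\ge k}\sqrt{p_j}\,a^*(p_j).$$
Now $\sum_{k\le j}\sqrt{p_k}\le4\sqrt{p_j}$ and $\sum_jp_ja^*(p_j)\le2Pa$. With (A.3), this yields
$$\sum_k\{\sqrt{p_k}\|f^k\|_2+p_k\|f^k\|_\infty\}\le C\eta.\tag{A.5}$$

As $\mathbf t$ varies, there are at most $\exp(6q2^k)$ functions $f^k$. There are at most $\exp(6q2^{k_0})$ differences $g_{\mathbf s}^{k_0}-g_{\mathbf t}^{k_0}$, and we assign them to level $k_0$. Apply Bernstein's inequality with the union bound used in Step 3 above. We get a variable $\xi\ge1$, with $\Pr(\xi>u)\le Ce^{-u}$, such that every function $f$ at every level $k$ satisfies
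$$|(P_n-P)f|\le C\xi\{\sqrt{p_k}\|f\|_2+p_k\|f\|_\infty\}.$$
By (A.4) and (A.5), $|(P_n-P)(g_{\mathbf t}-g_{\mathbf t}^{k_0})|\le C(\Omega+\xi\eta)$ for all $\mathbf t$.

Finally, $\|g-g^{k_0}\|_2\le\|a\wedge2\|_2+\bar d_{k_0}\le C\sqrt\eta+\bar d_{k_0}$, and $p_{k_0}\le2H/n\le2\eta$. Using (A.2) and (A.3),
$$|(P_n-P)(g_{\mathbf s}^{k_0}-g_{\mathbf t}^{k_0})|\le C\xi\{\eta+\sqrt{H/n}\,\rho(\mathbf s,\mathbf t)\}.$$
This proves (b) on $I_0^q$, with $\Xi_1=C(\Omega+\xi\eta)$ and $\Xi_2=C\xi\sqrt{H/n}$. It extends to $I^q$ because $g_{\mathbf t}$ and $U_t$ converge pointwise and boundedly along the approximating sequences. ∎

**Proof of Theorem 2.2.** For the upper bound, let $k_0$ be the least integer with $2^{k_0}\ge A$. For $k_0\le k\le K$, partition $I_0$ into at most $\exp(2^k)$ sets of supremum-norm diameter at most $(A2^{-k})^{1/p}$. Let $\mathcal A_k$ be the common refinement of these partitions up to level $k$, and put $\mathcal A_k=\mathcal A_K$ for $k>K$.

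Let $V_t=X_s$, where $s$ represents $A_K(t)$. Then $|W_t|\le(A/n)^{1/p}$. Also $\delta_k\le(A2^{-k})^{1/p}$, and $\delta_k=0$ for $k\ge K$. Since $p>1$, the cost is at most $C(A,p)n^{-1/p}$, and Proposition A.3 applies.

For the lower bound, let $S$ and $Y$ be independent and uniform on $[0,1)$. For each $b=2^{-j}$, $j\ge0$, divide $[0,1)$ into blocks of length $b$. Divide each block into thirds, and each third into $\ell=\lceil100b^{1-p}\rceil$ equal cells. A *triple* consists of the three cells in the same position in the thirds of one block. There are $M=\ell/b\le101b^{-p}$ triples.

The scores at level $b$ are $X_t=t(S)$, where $t$ permutes the cells within each triple by translations. There are $6^M$ of them. Each is uniformly distributed and lies within $b$ of $S$. The union over all levels therefore satisfies the entropy condition for some $A$ depending on $p$.

Choose $b$ with $n^{-1/p}/2<b\le n^{-1/p}$. Then $n/M\le1/100$ and $1/M\le b/100$. Call $S_i$ *single* if its triple contains no other sample point. Choose $t$ and $t'$ at level $b$ as follows.

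- Both fix every triple that contains no single point.
- Both send a single $S_i$ with $Y_i\le1/2$ to the lowest third of its block.
- A single $S_i$ with $Y_i>1/2$ goes to the middle third under $t$, and to the highest third under $t'$.

The two maps order a pair in the same way if both points are single, or if they lie in different blocks. Hence
$$E|\hat\tau(t')-\hat\tau(t)|\le2(1/M+2bn/M)\le0.06\,b.$$
On the other hand, $\tau\equiv0$ and $g_t=(2Y-1)(2X_t-1)$. Thus
$$L_n(t')-L_n(t)=\frac{4b}{3n}\sum_{i\text{ single}}(2Y_i-1)^+,$$
which has mean at least $0.33\,b$. It follows that $2E\sup|R_n|\ge0.27\,b\ge n^{-1/p}/8$. ∎

**Proof of Theorem 2.3.** A Donsker class is totally bounded for $d$ and satisfies $\lim_{r\to0}\limsup_n\sqrt n\,\omega_n(r)=0$ (van der Vaart and Wellner, 1996, Corollary 2.3.12). Under (i), apply Theorem 2.1 to $U$. Letting $n\to\infty$ and then $r\to0$ in part (a) gives $\sqrt nE\sup|R_n|\to0$. Part (b) gives
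$$\sqrt n\,E\sup_{\rho(\mathbf s,\mathbf t)\le\delta}|L_n(\mathbf s)-L_n(\mathbf t)|\le C\{\sqrt n\,\eta_n(r)+\delta\sqrt{H(r)}\}.$$
Let $n\to\infty$, $\delta\to0$ and $r\to0$, in that order. This proves asymptotic equicontinuity, and the multivariate central limit theorem completes (ii).

If $\{X_t\}$ is Donsker with densities bounded by $M$, the same argument applies to $MX_t$. Total boundedness for $\rho$ then follows from (A.2). Clearly (ii) implies (iii).

Assume (iii), and fix $\delta\in(0,1/2)$. By asymptotic tightness there is a map $\pi:I_0\to I_0$ with finite range such that
$$M_n=\sqrt n\sup_{t\in I_0}|\hat\tau(t)-\hat\tau(\pi(t))|$$
satisfies $\Pr(M_n>\delta)\le\delta$ for large $n$. Changing one observation changes $M_n$ by at most $8/\sqrt n$, so the Efron–Stein inequality gives $\operatorname{var}M_n\le32$. Since $M_n$ has a median at most $\delta$, we get $EM_n^2\le C$. The Cauchy–Schwarz inequality then gives $EM_n\le C\sqrt\delta$.

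Apply (D) to $M_n$, and integrate out the second sample by Jensen's inequality. This gives
$$\sqrt n\,E\sup_{t\in I_0}|P_n(g_t-g_{\pi(t)})|\le C\sqrt\delta.$$
Here $g_t=\{2F_Y(Y)-1\}(2U_t-1)$. The first factor is a random sign times an independent modulus with mean $1/2$, and both are independent of $X$. Integrate out the modulus and use the symmetrization inequality to obtain
$$\sqrt n\,E\sup_{t\in I_0}|(P_n-P)(U_t-U_{\pi(t)})|\le C\sqrt\delta.$$
As $\delta$ is arbitrary, $\{U_t:t\in I_0\}$ is Donsker. Total boundedness and asymptotic equicontinuity for $\rho$ pass to its pointwise limits, which proves (i). ∎

**Proof of Theorem 2.4.** Regard $(Z_i,\zeta_i)$ as the observations. Then $n^{-1}\sum_i\zeta_i\hat g_i(t)$ is the U-statistic with rank kernel $(\zeta+\zeta')h_t/2$. Its mean is zero, and its projection is $n^{-1}\sum_i\zeta_ig_t(Z_i)$.

Apply Theorem 2.3 to this kernel and to $h_t$. Uniformly in $t$, the process that defines $c_n$ equals
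$$\frac2{\sqrt n}\sum_i\zeta_i\{g_t(Z_i)-\tau(t)\}+o_P(1).$$
By Markov's inequality, the error is also negligible conditionally on the data, in probability.

The class $\{g_t\}$ is Donsker by Theorem 2.3. The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6) shows that the process converges conditionally to the limit $\Gamma$ of $\sqrt n(\hat\tau-\tau)$. Since $\Gamma$ is tight, centered, Gaussian and nonzero, $\sup|\Gamma|$ has a continuous, strictly increasing distribution function on $[0,\infty)$ (Gaenssler et al., 2007). Thus $c_n$ converges in probability to its $(1-\alpha)$ quantile, and the result follows. ∎

**Proof of Theorem 2.5.** By Theorem 2.3(ii), whenever $\delta_n=o_P(1)$,
$$\sup_{\rho(\mathbf s,\mathbf t)\le\delta_n}|(\hat\theta-\theta)(\mathbf s)-(\hat\theta-\theta)(\mathbf t)|=o_P(n^{-1/2}).\tag{A.6}$$
In (a), $\tau(t,\psi)=0$ for every $t$ and $\psi$, so (A.6) gives the claim.

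In (b), take $q=2$ and the scores $\varepsilon_t+f(S)$ and $\varepsilon+\tilde f(S)$, with $f,\tilde f$ in the Hölder ball. That ball is Donsker and separable in the supremum norm. These scores therefore satisfy Assumption 2.1 and form a Donsker class with densities bounded by $M$.

By (A.2) and (A.6), it remains to bound the population tau of such a pair. For each error, $|E\operatorname{sgn}(x+\varepsilon-\varepsilon')|\le2M|x|$. Condition on $S,S'$ and use the independence of $\varepsilon$ and $\varepsilon_t$ to get
$$|\tau|\le4M^2E\big\{|f(S)-f(S')|\,|\tilde f(S)-\tilde f(S')|\big\}\le8M^2\|f\|_2\|\tilde f\|_2.$$
At the estimation errors this is $o_P(n^{-1/2})$, uniformly in $t$. ∎

**Proof of Theorem 4.1.** Put $\mathcal E(t)=\tau_*-\tau(t)$, $\sigma_t=\operatorname{sgn}(U_t-U_t')$ and $\sigma_*=\operatorname{sgn}(U_*-U_*')$. Almost surely, $\sigma_*-\sigma_t=\sigma_*|\sigma_*-\sigma_t|$. Assumption 4.1 therefore gives
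$$\mathcal E(t)\ge\gamma E\{(U_*-U_*')(\sigma_*-\sigma_t)\}=4\gamma E\{U_*(U_*-U_t)\}=2\gamma\|U_t-U_*\|_2^2.$$
The equalities are the population form of an identity of Durbin and Stuart (1951). This proves the first inequality of the theorem. It also gives
$$\rho(\hat t,t)\le\{\mathcal E(\hat t)^{1/2}+\mathcal E(t)^{1/2}\}/\sqrt{2\gamma}.$$

Since $\hat\tau(\hat t)\ge\hat\tau(t)$, Theorem 2.1 yields
$$\mathcal E(\hat t)-\mathcal E(t)\le2\sup|R_n|+\Xi_1+\Xi_2\rho(\hat t,t)\le2\sup|R_n|+\Xi_1+\frac{\Xi_2^2}{2\gamma}+\frac{\mathcal E(\hat t)+\mathcal E(t)}2.$$
Rearrange, take expectations, and minimize over $t$ and $r$.

For the last assertion, take an interval of length $\ell>0$ that contains $\varepsilon$ with probability at least $1/2$. For $x>0$, divide it into $\lfloor\ell/x\rfloor+1$ intervals shorter than $x$. By symmetry and the Cauchy–Schwarz inequality,
$$E\operatorname{sgn}(x+\varepsilon-\varepsilon')\ge\Pr(|\varepsilon-\varepsilon'|<x)\ge\frac{x}{4(\ell+x)}.$$
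If $X_*$ has density at most $M$, then $|U_*-U_*'|\le\min(1,M|X_*-X_*'|)$. Assumption 4.1 follows with $\gamma=1/\{4(1+M\ell)\}$. ∎
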